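# Sparse dependence is almost free for uniform and remasking discrete diffusion

Claude

*Autonomous unpublished manuscript*

**Abstract.** The best general guarantees for discrete diffusion use a number of model evaluations proportional to the dual total correlation (DTC) of the data. The DTC is of the order of the length $d$ already for a Markov chain, so these guarantees offer no gain over autoregression on the most basic sequential data. We show that sparse dependence need not be paid for at this rate. We introduce the *trimmed dual total correlation* $\mathrm{DTC}_\Delta$, which discards the dependence of each token on $\Delta$ other tokens. For the uniform and remasking processes, with fixed vocabulary and early stopping time, we sample every distribution to KL error $O(\varepsilon)$ with
$$N=e^{O(\sqrt{\log(d/\varepsilon)})}\Big(1+\Delta+\frac{\mathrm{DTC}_\Delta}{\varepsilon}\Big)$$
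evaluations. The sampler is not told which tokens interact. It requires only the usual average-case score accuracy, and it amplifies the score error by a subpolynomial factor. In particular, $d^{o(1)}$ evaluations suffice for mixing hidden Markov models in an unknown order, for high-temperature lattice fields in an unknown layout, and for large mixtures of such models. Pure masking cannot achieve this: on a family with $\mathrm{DTC}_1=0$, every algorithm needs $\Omega(\sqrt d)$ evaluations of an exact masked denoiser.

## 1 Introduction

Discrete diffusion models generate a sequence by undoing a random corruption of its tokens (Austin et al., 2021; Campbell et al., 2022; Lou et al., 2024). One model evaluation predicts all $d$ tokens, so a sample might cost far fewer than the $d$ evaluations of an autoregressive model. The obstacle is that tokens updated together are drawn without regard to one another.

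Dmitriev, Huang and Wei (2026b), henceforth DHW, quantified this obstacle for the uniform and remasking processes. Their leave-one-out sampler reaches error $\varepsilon$ in $\widetilde O(\mathrm{DTC}(X_0)/\varepsilon)$ steps, where
$$\mathrm{DTC}(X)=\mathcal H(X)-\sum_i\mathcal H(X^i\mid X^{-i}).$$
They asked whether higher-order samplers can improve the dependence on intrinsic complexity. They also asked why these two processes outperform masking in their experiments. We answer the first question affirmatively, and we prove that both processes admit a superpolynomial advantage over masking.

### 1.1 Sampling efficiency under extensive dependence

A small DTC describes data that are nearly independent once a small latent variable is known (Austin, 2020). Sequential data are not of this kind, since every token also interacts with a few others. For a stationary Markov chain,
$$\mathrm{DTC}(X)=\sum_i \mathrm I(X^i;X^{>i}\mid X^{<i})\ge(d-2)\,\mathrm I(X^2;X^3\mid X^1).$$

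One would like to avoid updating interacting tokens together. This faces two difficulties. The sampler does not know which tokens interact. Moreover, a schedule that separates them produces structured inputs, which may be exponentially unlikely under the forward process. The training loss says nothing about the model on such inputs. We therefore ask:

> *Can a sampler avoid paying for sparse dependence without knowing where it is, and without leaving the training distribution?*

We show that it can. Our sampler proposes many updates at random. Applying a random subset of the proposals to the current state is exactly a step of the *forward* process, so the model can be trusted on the result. A small number of these probes reveals, for all tokens at once, how each prediction responds to the few proposals that matter to it. The sampler then accepts or rejects the proposals one by one, with no further evaluations.

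### 1.2 An information-theoretic perspective on sparse dependence

DHW express the discretization error through the two-time mutual information $\mathrm I(X_t^i;X_v^{-i})$. The error arises because a stale context carries less information about a token than the current one. We measure the same loss after revealing the *current* values of a set $B$ of at most $\Delta$ tokens. If $F$ denotes the remaining tokens, the loss between times $u\le v$ is
$$\mathrm I(X_t^i;X_u^{F}\mid X_t^{B},X_v^{F}).$$
Choosing $B$ optimally and adding over tokens and times defines $\mathrm{DTC}_\Delta$. This quantity never exceeds twice the DTC. It can be polylogarithmic in $d$ when the DTC is linear.

### 1.3 Our main contributions

- **A probing sampler of arbitrary order.** Algorithm 1 applies to the uniform process and to the remasking process with any $0<p_M<1$. It uses an ordinary leave-one-out denoiser.
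- **Guarantees beyond the dual total correlation.** Theorem 1 bounds the cost by $1+\Delta+\mathrm{DTC}_\Delta/\varepsilon$, up to a subpolynomial factor, for every data distribution. Corollary 1 deduces $d^{o(1)}$ evaluations for data that combine local dependence with a global latent variable.
- **A superpolynomial separation from masking.** Theorem 2 shows that at $p_M=1$ every algorithm needs $\Omega(\sqrt d)$ evaluations on a family with $\mathrm{DTC}_1=0$. It also shows that the polynomial dependence of our bound on the vocabulary size is necessary.

### 1.4 Notation

The data $X_0$ take values in $[S]^d$, with $d,S\ge2$. We write $x^B$ for the subvector indexed by $B$, and $x\odot_i b$ for $x$ with its $i$-th token replaced by $b$. Entropy and mutual information are $\mathcal H$ and $\mathrm I$. We set $\Delta_+=\Delta+1$. The letters $c,C,C_0$ denote universal positive constants, and $a\lesssim_\alpha b$ means $a\le C\alpha^{-C}b$. The map $\mathrm{clip}$ is the projection onto $[\alpha,1/\alpha]$.

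### 1.5 Other related works

**General guarantees.** DTC bounds for masking appear in Chen, Cong and Li (2025) and Dmitriev et al. (2026a). For the uniform process they were also obtained by Wainwright (2026) and Chen and Wang (2026). The latter work separates uniform from masked diffusion by a quadratic gap, using a perturbed masked oracle. Higher-order solvers (Ren et al., 2025) and Gibbs correctors (Liang et al., 2026) improve the dependence on accuracy but remain polynomial in $d$. For Gaussian diffusion with accurate scores, the worst-case complexity is $\widetilde\Theta(\sqrt d)$ (Xun and Price, 2026; Wang and Zhang, 2026; arXiv:2612.31494). Subpolynomial complexity is known for well-conditioned log-concave densities with exact gradients (OpenAI, 2026).

**Locality.** Updating weakly interacting variables together underlies chromatic Gibbs sampling (Gonzalez et al., 2011) and dilated unmasking (Luxembourg et al., 2025), both of which use a known geometry. Azangulov et al. (2025) test for dependence by querying the model. Hu et al. (2025) relate local denoisers to conditional mutual information. Gottwald et al. (2025) and Kumar and Deb (2026) use locality to reduce sample complexity. We know of no earlier subpolynomial guarantee for the models of Section 5 with unknown geometry and average-case score accuracy.

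**Techniques.** Uniformization was introduced to this setting by Chen and Ying (2024). Our probes form a universal set system (Naor et al., 1995), a standard device for learning functions of few variables nonadaptively (Damaschke, 2000). Polynomial extrapolation in time is used by multistep solvers (Zhang and Chen, 2023). Lemma 4 is a block version of the reverse data processing arguments of DHW and of Chen and Wang. Hidden parity constraints were used for lower bounds by Anari et al. (2024).

## 2 Problem setup

### 2.1 Forward and reverse processes

**Forward process.** Each coordinate has an independent Poisson clock of rate one. When the clock rings at time $t$, the token is redrawn from a law $\pi_t$ on a finite set $\mathcal V\supseteq[S]$. The one-token kernel from time $u$ to time $v$ is
$$P_{u,v}(a,b)=e^{-(v-u)}\mathbb 1\{a=b\}+\nu_{u,v}(b),\qquad \nu_{u,v}=\int_u^v e^{-(v-t)}\pi_t\,dt. \tag{1}$$
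We write $q_t$ for the law of $X_t$. There are three cases of interest.

1. *Uniform:* $\pi_t=\mathrm{Unif}([S])$.
2. *Masking:* $\pi_t$ is the point mass at $\mathrm{MASK}$.
3. *Remasking:* for $0<p_M<1$ and $\rho=\sqrt{1-p_M}$,
$$\pi_t(b)=\frac{\rho e^{-t}\sinh\rho t}{S}\quad(b\in[S]),\qquad \pi_t(\mathrm{REMASK})=\rho^2e^{-t}\cosh\rho t,$$
and the remaining mass is on $\mathrm{MASK}$.

The third process has the same channels $X_0^i\to X_t^i$ as the remasking process of DHW (Appendix A). It therefore has the same marginals and the same denoiser.

**Reverse process.** Define the leave-one-out probabilities and ratios
$$p_t^i(b\mid x)=\Pr(X_t^i=b\mid X_t^{-i}=x^{-i}),\qquad r_t^i(b\mid x)=\frac{p_t^i(b\mid x)}{\pi_t(b)}.$$
The time reversal jumps from $x$ to $x\odot_i b$ at rate
$$\pi_t(x^i)\frac{q_t(x\odot_i b)}{q_t(x)}=\pi_t(b)\frac{r_t^i(b\mid x)}{r_t^i(x^i\mid x)}. \tag{2}$$
Our target is $q_\delta$ for some $\delta\in[0,1]$. The time horizon is $T\ge2$.

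**Definition 1.** Let $\alpha\in(0,1]$. The model is *$\alpha$-regular* if the following hold.

- **(R1)** For all $i$, all $x\in\mathcal V^d$ and all $t_1,\dots,t_d\ge\delta$,
$$\alpha\le\frac{\Pr(X^i_{t_i}=x^i\mid X^j_{t_j}=x^j\text{ for all }j\ne i)}{\pi_{t_i}(x^i)}\le\frac1\alpha .$$
- **(R2)** The map $t\mapsto\pi_t$ is entire, and $|\pi_{t+z}(b)/\pi_t(b)-1|\le|z|/\alpha$ for all $b$, all $t\ge\delta$ and all complex $|z|\le\alpha$.

With early stopping, regularity places no condition on the data.

**Lemma 1.** *The model is $\alpha$-regular in each of the following cases:*

1. *the uniform process, any data, $\delta>0$ and $\alpha=(1-e^{-\delta})/S$;*
2. *the remasking process, any data, $\delta>0$ and $\alpha=c\,p_M(1-p_M)\delta/S$;*
3. *the uniform process and $\delta=0$, if $\Pr(X_0^i=b\mid X_0^{-i})\ge\alpha$ for all $i$ and $b$.*

*In each case, $\Pr(X_t^i=b\mid X_0^i)\le\pi_t(b)/\alpha$ for $t\ge\delta$.*

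### 2.2 Learning the reverse process

One *evaluation* at $(t,x)$ returns laws $\widehat p_t^{\,i}(\cdot\mid x)$ for all $i\in[d]$. As in DHW, the $i$-th law does not depend on $x^i$. We put
$$\widehat r_t^{\,i}=\mathrm{clip}(\widehat p_t^{\,i}/\pi_t),\qquad \mathcal L_i(t)=\mathbb E_{x\sim q_t}\mathsf{KL}\big(p_t^i(\cdot\mid x)\,\|\,\widehat p_t^{\,i}(\cdot\mid x)\big).$$
All evaluations take place on the grid $\tau_k=\delta+k\kappa$.

**Assumption 1.** $\ \kappa\sum_{k\ge1:\,\tau_k\le T}\sum_{i}\mathcal L_i(\tau_k)\le\varepsilon_{\rm score}$.

The score entropy loss at time $t$ equals $\sum_i\mathcal L_i(t)$ plus a nonnegative term (DHW, Appendix C.5). Hence the standard score entropy assumption on this grid implies Assumption 1.

### 2.3 Trimmed dual total correlation

**Definition 2.** For an integer $\Delta\ge0$, let $h_\Delta=\alpha/(16\Delta_+)$ and
$$\mathcal E_i[u,v]=\min_{B\subseteq[d]\setminus\{i\},\ |B|\le\Delta}\ \max_{t\in[u,v]}\ \mathrm I(X_t^i;X_u^F\mid X_t^B,X_v^F),\qquad F=[d]\setminus(B\cup\{i\}).$$
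The *trimmed dual total correlation* is
$$\mathrm{DTC}_\Delta=\sup_{\mathcal I}\sum_{[u,v]\in\mathcal I}\sum_{i\in[d]}\mathcal E_i[u,v],$$
where $\mathcal I$ ranges over finite families of non-overlapping intervals in $[\delta,T]$ of length at most $h_\Delta$.

The sets $B$ may change with the noise level, and one token may belong to the sets of all other tokens.

## 3 Discrete diffusion sampling with the probing sampler

### 3.1 Probing sampler

The parameters are an order $s\ge1$, a number of probes $K$ and a step size $\kappa$. Set
$$m=\lceil2/\alpha^2\rceil,\qquad\lambda=3sm,\qquad w=\lambda\kappa,\qquad M=\lfloor(T-\delta)/\kappa\rfloor-\lambda,$$
and assume $w\le\alpha/16$. Let $q_{\rm noise}$ be the law at time $\tau_M$ of the forward process started from $\mathrm{Unif}([S]^d)$.

A *proposal* $(i,b,t)$ is an instruction to write token $b$ at position $i$, with time stamp $t$. For a set $A$ of proposals, $y[A]$ is the result of applying them to $y$ in order of decreasing time stamp.

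> **Algorithm 1 (probing sampler).** Draw $y\sim q_{\rm noise}$. For $k=M,\dots,1$, let $\ell=\tau_k$, $u=\tau_{k-1}$ and $t_j=\ell+(s+j)m\kappa$ for $j=0,\dots,s$, and do the following.
>
> 1. **Propose.** Draw a Poisson process $\Pi$ of proposals $(i,b,t)\in[d]\times\mathcal V\times[u,\ell]$ with intensity $\lambda\pi_\ell(b)\,dt$.
> 2. **Probe.** For each $j\le s$ and $n\in[K]$, form $A_{jn}\subseteq\Pi$ by keeping each proposal independently with probability
> $$\theta_j(b)=\frac{s+j}{3s}\cdot\frac{\nu_{\ell,t_j}(b)}{(1-e^{-(t_j-\ell)})\,\pi_\ell(b)}.$$
> Evaluate the model at time $t_j$ and state $z_{jn}=y[A_{jn}]$.
> 3. **Decide.** Start with $A=\emptyset$ and visit the proposals in order of decreasing time stamp. At $(i,b,t)$, let $x=y[A]$ and add the proposal to $A$ with probability
> $$\frac{\pi_t(b)}{\lambda\pi_\ell(b)}\cdot\frac{\widetilde r(b)}{\widetilde r(x^i)}, \tag{3}$$
> where $\widetilde r$ is the estimate (4) for the current $i$, $t$ and $A$.
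> 4. Replace $y$ by $y[A]$.
>
> Output $y$.

**The estimate $\widetilde r$.** Fix $i$, $t$, $A$ and a token $b$. A *candidate* is a set $H\subseteq\Pi$ of at most $s$ proposals, none at position $i$. Consider the answers of the probes that agree with $A$ on $H$:
$$\mathcal R_j(H)=\big\{\widehat r^{\,i}_{t_j}(b\mid z_{jn}):\ n\in[K],\ A_{jn}\cap H=A\cap H\big\}.$$
Among the nonempty sets $\mathcal R_j(H)$, take those of smallest diameter. Let $f_j(b)$ be the least number that occurs in any of them. With $L_0,\dots,L_s$ the Lagrange polynomials of the nodes $t_0,\dots,t_s$, put
$$\widetilde r(b)=\mathrm{clip}\Big(\sum_{j=0}^sL_j(t)f_j(b)\Big). \tag{4}$$
If $H$ contains the proposals that matter to token $i$, the answers in $\mathcal R_j(H)$ nearly coincide. The rule looks for such an $H$ and then extrapolates from the noisier times $t_j$ down to $t$.

By (R2), $\theta_j(b)\in[1/4,3/4]$ and (3) is at most $1/2$. The algorithm makes $N=M(s+1)K$ evaluations, all on the grid. The evaluations within one step can be run as a single batch.

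**Proposition 1.** *If $y\sim q_\ell$, then $(y,z_{jn})$ has the law of $(X_\ell,X_{t_j})$ for all $j$ and $n$.*

This is the property that masking lacks. Its forward process never writes a vocabulary token, so it cannot try out a proposal.

### 3.2 Local Bayes-optimal ratios

The Bayes-optimal sampler of DHW freezes the whole context during a step. Our analysis uses a version that also follows a set $B$ of tokens. For a position $i$, the starting state $y$ and $F=[d]\setminus(B\cup\{i\})$, define
$$g_t(b\mid a)=\frac{\Pr(X_t^i=b\mid X_t^B=a,\ X_\ell^F=y^F)}{\pi_t(b)},\qquad a\in\mathcal V^B. \tag{5}$$
This makes sense on both sides of $\ell$. It approximates the answers to the probes when $t>\ell$, and the ratios needed by the reverse process when $t<\ell$.

## 4 Main results

The proofs for this section are in Appendix C.

**Theorem 1.** *Let the model be $\alpha$-regular, let $\varepsilon\in(0,1/2]$, and let $T=2+\log(\varepsilon^{-1}d\log S)$. Fix integers $s\ge1$ and $\Delta\ge0$, a number $D\ge\mathrm{DTC}_\Delta$, and put*
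$$\Lambda=C^s\alpha^{-C}\log^3(dS/\varepsilon).$$
*There are $\kappa$ and $K$, depending only on $(d,S,\alpha,\varepsilon,s,\Delta,D)$, such that under Assumption 1 the output of Algorithm 1 satisfies*
$$\mathsf{KL}(q_\delta\|p_{\rm output})\lesssim\varepsilon+\Lambda\,\varepsilon_{\rm score}$$
*and the number of evaluations is*
$$N\le\Lambda\Big(\Delta_+\Big(\frac d\varepsilon\Big)^{1/(s+1)}+\frac D\varepsilon\Big).$$
*In particular, fix $S$ and $\alpha$ and take $s=\lceil\sqrt{\log(d/\varepsilon)}\rceil$. Then $\Lambda=e^{O(\sqrt{\log(d/\varepsilon)})}$ and*
$$N\le e^{O(\sqrt{\log(d/\varepsilon)})}\Big(1+\Delta+\frac D\varepsilon\Big).$$

The sparse part of the dependence may contain $d\Delta$ interactions, but it contributes only $\Delta$ to the last bound. No mixing or spectral gap is assumed. The bound also covers slower decay: if $\mathrm{DTC}_\Delta\lesssim d\Delta^{-\beta}$, then $d^{1/(1+\beta)+o(1)}$ evaluations suffice at constant accuracy.

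*Proof sketch.* Fix a token and its set $B$. Except with probability $(\Delta w)^{s+1}$, at most $s$ proposals fall in $B$. The selection rule then recovers $g_{t_j}(\cdot\mid x^B)$ up to the errors of the probes, even if it selects the wrong candidate. By Proposition 1, those errors are controlled by the score error and by $\mathcal E_i$. Finally, $g_t$ is analytic in a disc of radius $h_\Delta$, which does not depend on $d$, so the extrapolation in time has order $s+1$. ∎

The next proposition records the resulting error decomposition. The algorithm does not use $\Delta$, so the bound holds for all admissible $\Delta$ simultaneously.

**Proposition 2.** *Let the model be $\alpha$-regular, let Assumption 1 hold, and let $\xi=w/h_\Delta\le1/64$. Then*
$$\begin{aligned}\mathsf{KL}(q_\delta\|p_{\rm output})\le e^{1-T}d\log S+C_0\alpha^{-C_0}\Big[&dT\big(\xi^{s+1}+(s+1)d^{2s}e^{-K/16^s}\big)\\&+64^s(s+1)K\big(\varepsilon_{\rm score}+w\,\mathrm{DTC}_\Delta\big)\Big].\end{aligned}$$

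**Size of the trimmed DTC.** Trimming loses at most a constant factor. For fixed $S$ and $\alpha$, Theorem 1 therefore contains the DTC guarantee up to subpolynomial factors.

**Proposition 3.** *Every $\alpha$-regular model satisfies $\mathrm{DTC}_\Delta\le2\,\mathrm{DTC}(X_0)$ for all $\Delta$.*

The gain is large when the data are local given a latent variable $\Theta$. Let $G$ be a graph on $[d]$, let $B_i$ be the neighbors of $i$, and let $F_i=[d]\setminus(B_i\cup\{i\})$. We say that *$G$ shields the data given $\Theta$* if, for all $i$ and all $t,v\ge\delta$, each probability
$$\Pr(X_t^i=b\mid X_t^{B_i}=x^{B_i},\ X_v^{F_i}=x^{F_i},\ \Theta)$$
changes by a factor of at most $1+1/d$ when $x^{F_i}$ is changed arbitrarily.

**Proposition 4.** *Suppose that the model is $\alpha$-regular conditionally on each value of $\Theta$. Suppose also that a graph of maximum degree at most $\Delta$ shields the data given $\Theta$. Then*
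$$\mathrm{DTC}_\Delta\lesssim\alpha^{-1}\Delta_+^4\,T\,\big(1+\mathrm I(\Theta;X_0)\big).$$

**Lower bounds.** Let $d$ be even. Put $\varphi(1)=1$, $\varphi(2)=-1$, and $\varphi=0$ on all other tokens. A *signed matching* is a perfect matching of $[d]$ with a sign $\sigma_{ij}\in\{\pm1\}$ on each pair. Its data distribution is uniform on the strings $x\in\{1,2\}^d$ with $\varphi(x^i)\varphi(x^j)=\sigma_{ij}$ on every pair. Here $\mathrm{DTC}(X_0)=(d/2)\log2$, while $\mathrm{DTC}_1=0$.

The *exact masked denoiser* returns, for each $i$, the law of $X_0^i$ given the other unmasked tokens. When this context has probability zero, it returns the uniform law. Its training error is zero.

**Theorem 2.** *Let $d$ be large and even. Consider an adaptive randomized algorithm whose output is within total variation distance $1/2$ of $q_\delta$ for every signed matching. In each of the following settings, it makes at least $c\sqrt d$ evaluations in expectation on some signed matching.*

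1. *It evaluates the exact masked denoiser at arbitrary inputs. Here $\delta\in[0,1]$, and $q_\delta$ may refer to any of the three forward processes.*
2. *The process is uniform, $\delta=1$, and it evaluates a certain denoiser satisfying $\sum_i\mathcal L_i(t)\le2d^2\log S/S$ for all $t$.*

For comparison, take $S=2$, $\delta=1$, a fixed $p_M$ and $\varepsilon_{\rm score}\le d^{-c}$. Theorem 1 samples $q_1$ under the uniform or remasking process with $e^{O(\sqrt{\log d})}$ evaluations. The separation also holds for the clean target. Under $q_1$, the mean of $\varphi(x^i)\varphi(x^j)$ is $e^{-2}\sigma_{ij}$ on matched pairs and zero on other pairs. Thus $O(\log d)$ runs with $\varepsilon=\log^{-2}d$ identify the signed matching with probability $1-o(1)$, after which $q_0$ can be sampled directly.

With $S=d^3$, part 2 has $\varepsilon_{\rm score}=\widetilde O(1/d)$ and requires $\Omega(S^{1/6})$ evaluations. Hence the factor $\alpha^{-C}$ in Theorem 1 cannot be replaced by $\alpha^{-o(1)}$.

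## 5 Examples

Assume that one of the cases of Lemma 1 holds conditionally on each value of $\Theta$. Suppose that changing $x^{F_i}$ moves the conditional law of the *clean* token $X_0^i$ by at most $\alpha^2/d$ in total variation. By Lemma 1, the probability of $X_t^i=b$ then moves by at most $\alpha\pi_t(b)/d$, and it is at least $\alpha\pi_t(b)$. So this condition implies shielding.

**Hidden Markov models in an unknown order.** Given $\Theta$, let the tokens be emitted independently from a finite-state hidden chain $Z_1,\dots,Z_d$. Assume that its transition matrices are positive and satisfy $P(z,z')\ge\gamma P(z'',z')$ for all $z,z',z''$. The matrices may vary along the chain. The positions are permuted by a fixed unknown permutation.

Condition on $Z_{i-n-1}$, on $Z_{i+n+1}$ and on the noisy tokens between them, omitting an endpoint that falls outside $[d]$. The conditioned chain has forward transitions proportional to $P(z,z')f(z')$ and backward transitions proportional to $f'(z)P(z,z')$, for some nonnegative $f,f'$. In both directions, each row dominates $\gamma^2$ times any other row. Changing one endpoint therefore moves the law of $Z_i$ by at most $(1-\gamma^2)^n$ in total variation. Tokens outside the window affect $Z_i$ only through the endpoints. Joining positions within distance $n=O(\gamma^{-2}\log(d/\alpha))$ in the hidden order thus gives a shielding graph with $\Delta=2n$.

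**Lattice fields in an unknown layout.** Given $\Theta$, let the data be a nearest-neighbor Markov random field on a fixed $d$-point subset of $\mathbb Z^k$. Assume that its Dobrushin coefficients have row sums at most $1-\gamma$ under every external field. Conditioning on noisy tokens only adds external fields. By Dobrushin's comparison theorem (Georgii, 2011, Chapter 8), changing the boundary condition outside the ball of radius $n$ moves the law of the central token by at most $(1-\gamma)^n$. This gives a shielding graph with $\Delta=(C\gamma^{-1}\log(d/\alpha))^k$.

Theorem 1 and Proposition 4 now give the following.

**Corollary 1.** *In both examples, fix $S$, $\alpha$, $\gamma$ and $k$, and suppose that $\mathrm I(\Theta;X_0)\le D_0$. Under Assumption 1, Algorithm 1 attains KL error $O(\varepsilon)+e^{O(\sqrt{\log(d/\varepsilon)})}\varepsilon_{\rm score}$ with*
$$N\le e^{O(\sqrt{\log(d/\varepsilon)})}\,\frac{1+D_0}{\varepsilon}$$
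*evaluations.*

For instance, a mixture of $\exp(d^{o(1)})$ such models takes $d^{o(1)}$ evaluations at constant accuracy. The DTC bound is in general linear in $d$ even for a single component.

## 6 Discussion

The DTC measures what is lost by freezing the context during a step. It can greatly overstate the cost of sampling. When the forward process writes wrong tokens, the denoiser is trained on the counterfactual inputs that a sampler needs in order to resolve sparse interactions. This is why every fixed $p_M\in(0,1)$ behaves differently from $p_M=1$.

Theorem 1 counts model evaluations. Exhaustive search over candidates adds $d^{O(s)}$ arithmetic. Several questions remain open.

- Can the factor $e^{O(\sqrt{\log(d/\varepsilon)})}$ be made polylogarithmic?
- For data with hard constraints, our bound is polynomial in $1/\delta$, whereas the bound of DHW is logarithmic. Is this necessary?
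- Can a subpolynomial bound hold when each token has many weak interactions, so that $\mathrm{DTC}_\Delta$ stays large?

## Appendix A. Details on the forward processes

*Proof of Lemma 1.* Consider the channel ratio $\Pr(X_t^i=b\mid X_0^i=a)/\pi_t(b)$. The ratio in (R1) is an average of channel ratios over $a$.

For the uniform process, the channel ratio lies in $[1-e^{-t},S]$ and (R2) is trivial. This proves case 1. In case 3 we have $\alpha\le1/S$. The probability in (R1) is then an average of numbers $e^{-t}\Pr(X_0^i=b\mid X_0^{-i})+(1-e^{-t})/S$, which lie in $[\alpha,1]$. This proves case 3.

For remasking, DHW (Appendix A) compute, for $a,b\in[S]$,
$$\Pr(X_t^i=b\mid X_0^i=a)=e^{-t}\Big(\mathbb 1\{a=b\}+\frac{\cosh\rho t-1}S\Big),\qquad \Pr(X_t^i=\mathrm{REMASK}\mid X_0^i=a)=\rho e^{-t}\sinh\rho t.$$
Applying $1+d/dt$ to these expressions gives our $\pi_t$. So the channels agree with (1). The probability of $\mathrm{MASK}$ is nondecreasing, because that state is absorbing in their process. It is at least $p_M(1-e^{-t})$. Hence
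$$p_M(1-e^{-t})\le\Pr(X_t^i=\mathrm{MASK})\le\pi_t(\mathrm{MASK})\le1.$$
For $t\ge\delta$, the channel ratios for $b\in[S]$, $\mathrm{REMASK}$ and $\mathrm{MASK}$ lie respectively in
$$\Big[\tanh\frac\delta2,\ \frac S{\rho^2\delta}+\frac1\rho\Big],\qquad\Big[\tanh\delta,\ \frac1\rho\Big],\qquad\big[p_M(1-e^{-\delta}),\ 1\big].$$
For $|z|\le1$, both $|\sinh\rho(t+z)|$ and $|\cosh\rho(t+z)|$ are at most $e\cosh\rho t$. So $|\pi'_{t+z}(b)|/\pi_t(b)$ is at most $C/(\rho\delta)$, $C$ and $C/(p_M\delta)$ in the three cases. This proves case 2. ∎

## Appendix B. Technical preparations

The proofs of these lemmas are in Appendix D. Call a step *covered* if, for every $j$, every $H\subseteq\Pi$ with $|H|\le2s$ and every $H'\subseteq H$, some $n$ satisfies $A_{jn}\cap H=H'$.

**Lemma 2 (selection).** *A step fails to be covered with probability at most $e(s+1)d^{2s}e^{-K/16^s}$. In a covered step, suppose that all elements of $\mathcal R_j(H)$ lie within $\eta$ of a number $g$, for some candidate $H$. Then $|f_j(b)-g|\le3\eta$.*

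**Lemma 3 (extrapolation).** *For $t\in[u,\ell]$ we have $\sum_j|L_j(t)|\le8^s$. If $|B|\le\Delta$ and $\xi=w/h_\Delta\le1/2$, then for all $y$, $a$ and $b$,*
$$\Big|\sum_jL_j(t)\,g_{t_j}(b\mid a)-g_t(b\mid a)\Big|\le\frac{(8\xi)^{s+1}}\alpha .$$

**Lemma 4 (reverse data processing).** *Let $\mu_t$ and $\mu'_t$ be laws on $\mathcal V^n$ that evolve under the forward process. Suppose that all their one-coordinate conditional laws are at least $\alpha\pi_t$ for $t\ge\delta$. Then, for $\delta\le t\le v$,*
$$\mathsf{KL}(\mu_t\|\mu_t')\le e^{2n(v-t)/\alpha}\,\mathsf{KL}(\mu_v\|\mu_v').$$

We also use the following inequality. If $p,p',\pi$ are laws with $p/\pi\in[\alpha,1/\alpha]$, then
$$\sum_b\pi(b)\Big(\frac{p(b)}{\pi(b)}-\mathrm{clip}\frac{p'(b)}{\pi(b)}\Big)^2\le\frac2\alpha\,\mathsf{KL}(p\|p'). \tag{6}$$
Indeed, $\mathsf{KL}(p\|p')$ is the $\pi$-average of the Bregman divergence of $x\log x$ between the two ratios. Clipping the second ratio can only decrease this divergence. Also, $(x\log x)''\ge\alpha$ on $[\alpha,1/\alpha]$.

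## Appendix C. Proof of our main results

### C.1 Proof of Theorem 1

Put
$$\zeta=\frac{\alpha^{C_0}\varepsilon}{dT},\qquad K=\Big\lceil16^s\log\frac{(s+1)d^{2s}}\zeta\Big\rceil,\qquad\Lambda_0=\alpha^{-C_0}64^s(s+1)K.$$
Choose $\kappa=w/\lambda$ with
$$w=\min\Big\{\frac{h_\Delta\,\zeta^{1/(s+1)}}{64},\ \frac\varepsilon{\Lambda_0D}\Big\}.$$
Proposition 2 gives $\mathsf{KL}(q_\delta\|p_{\rm output})\lesssim\varepsilon+\Lambda_0\varepsilon_{\rm score}$. Moreover,
$$N\le\frac{T\lambda(s+1)K}w\lesssim T\lambda(s+1)K\Big(\frac{\Delta_+}\alpha\,\zeta^{-1/(s+1)}+\frac{\Lambda_0D}\varepsilon\Big).$$
We have $T\lesssim\log(dS/\varepsilon)$, $\lambda\lesssim_\alpha s$ and $K\lesssim_\alpha s16^s\log(dS/\varepsilon)$. Substituting these bounds proves the theorem. ∎

### C.2 Proof of Proposition 1

The set $A_{jn}$ is a Poisson process independent of $y$. The expected number of its proposals that write $b$ at a given position is
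$$\lambda\kappa\,\pi_\ell(b)\,\theta_j(b)=(t_j-\ell)\,\frac{\nu_{\ell,t_j}(b)}{1-e^{-(t_j-\ell)}}.$$
These numbers sum to $t_j-\ell$, and the tokens are independent of the time stamps. So each position is independently left alone with probability $e^{-(t_j-\ell)}$. Otherwise it receives a token with law proportional to $\nu_{\ell,t_j}$. This is the kernel (1). ∎

### C.3 Proof of Proposition 2

**Step 1: comparison with an ideal sampler.** The *ideal sampler* starts from $q_{\tau_M}$ and uses $r_t^i(\cdot\mid x)$ in place of $\widetilde r$ in (3). It draws proposals and probes as before. By Poisson thinning, its jump rates are (2). Hence in each step the starting state $y$ and the state $x$ at time $t$ have the joint law of $(X_\ell,X_t)$. All expectations below refer to the ideal sampler.

We apply the chain rule for KL divergence to the full record of the two samplers: the initial state, the proposals, the probes and the decisions. By convexity, and since $\tau_M\ge T-1$, the initial state contributes at most $e^{1-T}d\log S$. The proposals and probes contribute nothing. Each decision contributes a divergence between two Bernoulli laws.

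For a position $i$ and time $t$, put $\mathrm{err}(b)=|\widetilde r(b)-r_t^i(b\mid x)|$. Both acceptance probabilities are at most $1/2$, and all ratios lie in $[\alpha,1/\alpha]$. Using $\mathsf{KL}(\mathrm{Bern}(a)\|\mathrm{Bern}(a'))\le(a-a')^2/(a'(1-a'))$, the decision at $(i,b,t)$ costs
$$\lesssim_\alpha\frac{\pi_t(b)}{\lambda\pi_\ell(b)}\big(\mathrm{err}(b)^2+\mathrm{err}(x^i)^2\big).$$

We sum over proposals with the Mecke formula. Inserting the point $(i,b,t)$ into $\Pi$ does not change the state just before that point is visited. It does not change the estimate $\widetilde r$ for $(i,t)$ either, because candidates avoid position $i$ and $\widehat r^{\,i}$ ignores the $i$-th token. Therefore
$$\mathsf{KL}(q_\delta\|p_{\rm output})-e^{1-T}d\log S\lesssim_\alpha\sum_{k=1}^M\sum_i\int_{\tau_{k-1}}^{\tau_k}\mathbb E\sum_b\omega(b)\,\mathrm{err}(b)^2\,dt, \tag{7}$$
where $\omega(b)=\pi_t(b)+\mathbb 1\{x^i=b\}$.

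**Step 2: a pointwise bound.** Fix $k$, $i$ and $t\in[u,\ell]$. Let $B$ attain the minimum in $\mathcal E_i[u,u+w]$, and define $g$ by (5). The interval $[u,u+w]$ contains $t$, $\ell$ and every $t_j$. Set
$$e_*(b)=|r_t^i(b\mid x)-g_t(b\mid x^B)|,\qquad e_{jn}(b)=|\widehat r^{\,i}_{t_j}(b\mid z_{jn})-g_{t_j}(b\mid z_{jn}^B)|.$$

Let $H$ consist of the proposals at positions in $B$. Its size is Poisson with mean at most $\Delta w\le\xi$. So $\Pr(|H|>s)\le\xi^{s+1}$.

Suppose that $|H|\le s$ and that the step is covered. If $A_{jn}\cap H=A\cap H$, then $z_{jn}^B=x^B$. Lemma 2 thus gives
$$|f_j(b)-g_{t_j}(b\mid x^B)|\le3\max_ne_{jn}(b).$$
Clipping does not increase the distance to $r_t^i(b\mid x)$. By Lemma 3,
$$\mathrm{err}(b)\le3\cdot8^s\max_{j,n}e_{jn}(b)+\frac{(8\xi)^{s+1}}\alpha+e_*(b).$$
On the complementary event we use $\mathrm{err}(b)\le1/\alpha$. Since $\sum_b\omega(b)=2$ and $(8\xi)^2\le\xi$, we obtain
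$$\mathbb E\sum_b\omega(b)\,\mathrm{err}(b)^2\lesssim_\alpha\xi^{s+1}+(s+1)d^{2s}e^{-K/16^s}+\mathbb E\sum_b\omega(b)\Big(e_*(b)^2+64^s\sum_{j,n}e_{jn}(b)^2\Big). \tag{8}$$

**Step 3: expectations.** We first remove the indicator from $\omega$. The error $e_*(b)$ is a function of $(x^{-i},y^{-i})$, and
$$\Pr(x^i=b\mid x^{-i},y^{-i})=p_t^i(b\mid x)\le\pi_t(b)/\alpha.$$
The error $e_{jn}(b)$ is a function of $(y^{-i},z_{jn}^{-i})$. If $x^i=b$, then either $y^i=b$ or some proposal writes $b$ at position $i$. The state $y$, the proposals at $i$ and the marked proposals elsewhere are independent. Hence
$$\Pr(x^i=b\mid y^{-i},z_{jn}^{-i})\le(1/\alpha+w)\,\pi_\ell(b).$$
By (R2), the laws $\pi_t$, $\pi_\ell$ and $\pi_{t_j}$ agree within a factor of two. So, at the cost of a factor $C/\alpha$, we may replace $\omega$ by $\pi_t$ in the term $e_*$ and by $\pi_{t_j}$ in the terms $e_{jn}$.

Now apply (6), using Step 1 for the law of $(y,x)$ and Proposition 1 for the law of $(y,z_{jn})$:
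$$\begin{aligned}\mathbb E\sum_b\pi_t(b)\,e_*(b)^2&\le\frac2\alpha\,\mathrm I(X_t^i;X_t^F\mid X_t^B,X_\ell^F),\\ \mathbb E\sum_b\pi_{t_j}(b)\,e_{jn}(b)^2&\le\frac4\alpha\,\mathcal L_i(t_j)+\frac4\alpha\,\mathrm I(X_{t_j}^i;X_\ell^F\mid X_{t_j}^B,X_{t_j}^F).\end{aligned}$$
For fixed $t'$, the function $v\mapsto\mathcal H(X_{t'}^i\mid X_{t'}^B,X_v^F)$ is nondecreasing. Each mutual information above is an increment of such a function over a subinterval of $[u,u+w]$. Each is therefore at most $\mathcal E_i[u,u+w]$. The last term in (8) is thus
$$\lesssim_\alpha64^sK\sum_{j=0}^s\big(\mathcal L_i(t_j)+\mathcal E_i[u,u+w]\big).$$

**Step 4: summation.** For fixed $j$, the nodes $t_j$ of different steps are distinct grid points in $(\delta,T]$. So Assumption 1 gives $\kappa\sum_k\sum_i\mathcal L_i(t_j)\le\varepsilon_{\rm score}$.

The intervals $[\tau_{k-1},\tau_{k-1}+w]$ lie in $[\delta,T]$ and have length at most $h_\Delta$. They split into $\lambda$ non-overlapping families according to $k\bmod\lambda$. Hence
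$$\kappa\sum_k\sum_i\mathcal E_i[\tau_{k-1},\tau_{k-1}+w]\le\kappa\lambda\,\mathrm{DTC}_\Delta=w\,\mathrm{DTC}_\Delta.$$
Inserting these bounds and (8) into (7) completes the proof. ∎

### C.4 Proof of Proposition 3

Take $B=\emptyset$, and let $t\in[u,v]$ with $v-u\le h_\Delta$. Apply Lemma 4 to the laws of $X_t^i$ given $X_u^{-i}$ and given $X_v^{-i}$. This gives
$$\mathcal E_i[u,v]\le2\,\mathrm I(X_v^i;X_u^{-i}\mid X_v^{-i}).$$

Next, move the coordinates from time $u$ to time $v$ one after another. For any random vector $Y$ and any $j$,
$$\mathrm{DTC}(Y)=\mathcal H(Y^{-j})-\sum_{i\ne j}\mathcal H(Y^i\mid Y^{-i}).$$
Let $Y$ be the vector just after coordinate $j$ is moved. That move decreases the DTC by
$$\sum_{i\ne j}\mathrm I(Y^i;X_u^j\mid Y^{-i})\ge\sum_{i\ne j}\mathrm I(X_v^i;X_u^j\mid Y^{-i}),$$
where the inequality is data processing. For each $i$, the terms on the right telescope over $j$. We get
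$$\sum_i\mathrm I(X_v^i;X_u^{-i}\mid X_v^{-i})\le\mathrm{DTC}(X_u)-\mathrm{DTC}(X_v).$$
This holds for all $0\le u\le v$, so $\mathrm{DTC}(X_t)$ is nonincreasing. It is also nonnegative. Summing over non-overlapping intervals proves the claim. ∎

### C.5 Proof of Proposition 4

Condition (R1) is preserved by averaging over $\Theta$, so it also holds unconditionally. Put $\bar B_i=B_i\cup\{i\}$ and
$$\Gamma_i(t,v)=\mathrm I(\Theta;X_t^i\mid X_t^{B_i},X_v^{F_i}),\qquad J_i(t,v)=\mathrm I(\Theta;X_t^{\bar B_i}\mid X_v^{F_i}).$$

**Step 1: the information carried by the blocks.** We claim that for every $v\ge\delta$,
$$\sum_iJ_i(v,v)\le J:=\Delta_+^3\,\mathrm I(\Theta;X_0)+2\Delta_+. \tag{9}$$
All variables in this step are taken at time $v$.

Condition on $\Theta$, and change any set of tokens that are neither in $\bar B_i$ nor adjacent to it. By shielding, the probability ratio of two configurations of $\bar B_i$ that differ at one site changes by a factor of at most $e^{2/d}$. Any two configurations are joined by at most $\Delta_+$ such moves. So each conditional probability of the block changes by a factor of at most $e^{2\Delta_+/d}$.

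Color $[d]$ greedily with at most $\Delta_+^3$ colors, so that vertices of one color are at distance at least four. Let $U_1,\dots,U_n$ be the subvectors $X^{\bar B_i}$ for one color, and let $O$ be the remaining tokens. These blocks are disjoint and non-adjacent. The term $J_i(v,v)$ for the block $U_a$ equals
$$\mathcal H(U_a\mid O,U_{\ne a})-\mathcal H(U_a\mid O,U_{\ne a},\Theta)\le\mathrm I(\Theta;U_a\mid O,U_{<a})+\mathrm I(U_a;U_{>a}\mid O,U_{<a},\Theta).$$
The last term is at most $2\Delta_+/d$ by the previous paragraph. The first terms sum over $a$ to at most $\mathrm I(\Theta;X_0)$. Summing over colors proves (9).

**Step 2: telescoping.** Let $t\in[u,v]$ with $h=v-u\le h_\Delta$. The chain rule gives
$$\mathrm I(X_t^i;X_u^{F_i}\mid X_t^{B_i},X_v^{F_i})=\Gamma_i(t,v)-\Gamma_i(t,u)+\mathrm I(X_t^i;X_u^{F_i}\mid X_t^{B_i},X_v^{F_i},\Theta). \tag{10}$$
Let $Q(z)$ be the law of $X_t^i$ given $\Theta$, $X_t^{B_i}$ and $X_u^{F_i}=z$. The last term of (10) is at most $\mathbb E\,\mathsf{KL}(Q(X_u^{F_i})\|Q(X_v^{F_i}))$. The two arguments differ with probability at most $dh$. By shielding, their $\chi^2$ divergence is at most $1/d^2$. So this term is at most $h/d$.

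By data processing, $J_i(t,v)-\Gamma_i(t,v)=\mathrm I(\Theta;X_t^{B_i}\mid X_v^{F_i})$ is nonincreasing in $t$. Apply Lemma 4 to the conditional laws of the block with and without $\Theta$. Since $2\Delta_+h/\alpha\le1/8$, we obtain
$$\begin{aligned}\Gamma_i(t,v)-\Gamma_i(v,v)&\le J_i(t,v)-J_i(v,v)\le\frac{4\Delta_+h}\alpha J_i(v,v),\\ \Gamma_i(u,u)-\Gamma_i(t,u)&\le J_i(u,u)-J_i(t,u)\le\frac{2\Delta_+h}\alpha J_i(u,u).\end{aligned}$$
Write $\Gamma(v)=\sum_i\Gamma_i(v,v)$, which lies in $[0,J]$. Combining the bounds above,
$$\sum_i\mathcal E_i[u,v]\le\Gamma(v)-\Gamma(u)+h\Big(\frac{6\Delta_+J}\alpha+1\Big).$$
Any family $\mathcal I$ can be completed to a partition of $[\delta,T]$, and this only increases the sum in Definition 2. Telescoping gives $\mathrm{DTC}_\Delta\le J+T(6\Delta_+J/\alpha+1)$. ∎

### C.6 Proof of Theorem 2

Given an input $x$, call position $i$ *visible* if $x^i\in\{1,2\}$. Call a pair *violated* if both its positions are visible and $\varphi(x^i)\varphi(x^j)\ne\sigma_{ij}$.

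For part 2, let $\widehat p_t^{\,i}(\cdot\mid x)$ be uniform if $x^{-i}$ contains a violated pair or has probability zero, and exact otherwise. Under $q_t$, a violation requires some token to have been redrawn into $\{1,2\}$. This has probability at most $2d/S$. Hence $\sum_i\mathcal L_i(t)\le2d^2\log S/S$.

In both parts, the answers to an input are determined in either of two cases:

- two violated pairs are known, in which case all answers are uniform;
- the partners and signs of all visible positions are known.

Draw the signed matching uniformly at random and expose it lazily. At each evaluation, expose the partners and signs of visible unexposed positions one at a time, until one of the two cases occurs. Given the history, the unexposed positions carry a uniform matching with independent signs.

While more than $\sqrt d$ visible unexposed positions remain, each exposure finds a violated pair with probability at least $(\sqrt d-1)/(2d)\ge1/(4\sqrt d)$. This phase has at most $8\sqrt d$ exposures in expectation. At most $\sqrt d$ exposures follow it. So if the algorithm makes $N$ evaluations in expectation, the number $V$ of exposed pairs satisfies $\mathbb EV\le9N\sqrt d$.

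Consider
$$Z(x)=\sum_{\text{pairs }\{i,j\}}\sigma_{ij}\,\varphi(x^i)\varphi(x^j).$$
In all three processes, $\varphi$ has mean zero under $\pi_t$. So under $q_\delta$, the statistic $Z$ has mean $e^{-2\delta}d/2\ge d/15$ and variance at most $d/2$. By Chebyshev's inequality, $q_\delta(Z\ge d/20)\ge1-1800/d$.

For the output of the algorithm, the exposed pairs contribute at most $V$ to $Z$. Given the output and the history, the other pairs contribute a sum with mean zero and variance at most $d/2$. Hence
$$\Pr(Z\ge d/20)\le\Pr(V\ge d/40)+\frac{800}d\le\frac{360N}{\sqrt d}+\frac{800}d.$$
The average total variation error is therefore at least $1-2600/d-360N/\sqrt d$. For it to be at most $1/2$, we need $N\ge c\sqrt d$. ∎

## Appendix D. Proofs of results in Appendix B

### D.1 Proof of Lemma 2

Given $\Pi$, one probe matches a pattern on at most $2s$ proposals with probability at least $16^{-s}$. Since $2w\le1$, the expected number of pairs $(H,H')$ is at most $\sum_{n\le2s}(2wd)^n/n!\le e\,d^{2s}$. A union bound over these pairs and over $j$ proves the first claim.

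For the second claim, let $\widehat H$ be a minimizing candidate with $f_j(b)\in\mathcal R_j(\widehat H)$. Since $|H\cup\widehat H|\le2s$, some probe agrees with $A$ on $H\cup\widehat H$. Its answer lies in both $\mathcal R_j(H)$ and $\mathcal R_j(\widehat H)$, so it is within $\eta$ of $g$. By minimality, $\mathcal R_j(\widehat H)$ has diameter at most $2\eta$. The triangle inequality gives the claim. ∎

### D.2 Proof of Lemma 3

Measure time from $\ell$ in units of $m\kappa$. The nodes are then $s,\dots,2s$, and $t\in[-1,0]$. Thus
$$\sum_j|L_j(t)|\le\frac{(2s+1)!}{(s+1)!}\sum_j\frac1{j!\,(s-j)!}=2^s\binom{2s+1}s\le8^s.$$

Let $\mu_t$ be the law of $X_t^{B\cup\{i\}}$ given $X_\ell^F=y^F$. Formula (1) defines $P_{u,v}$ for complex times, and $P_{u,v}P_{v,v'}=P_{u,v'}$ continues to hold. Hence $\mu_{\ell+z}=\mu_\ell P_{\ell,\ell+z}^{\otimes(|B|+1)}$ is an entire extension of $\mu$.

Let $|z|\le h_\Delta$. By (R2),
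$$\big|P_{\ell,\ell+z}(a,b)-\mathbb 1\{a=b\}\big|\le2|z|\big(\mathbb 1\{a=b\}+\pi_\ell(b)\big).$$
By (R1), applying the nonnegative kernel on the right to one coordinate of $\mu_\ell$ gives at most $(4|z|/\alpha)\mu_\ell$ pointwise. Expanding the tensor product, we find at every configuration that
$$\Big|\frac{\mu_{\ell+z}}{\mu_\ell}-1\Big|\le\Big(1+\frac{4|z|}\alpha\Big)^{\Delta_+}-1\le e^{1/4}-1<\frac13.$$
It follows that
$$g_{\ell+z}(b\mid a)=\frac{\mu_{\ell+z}(a,b)}{\pi_{\ell+z}(b)\sum_{b'}\mu_{\ell+z}(a,b')}$$
is analytic for $|z|\le h_\Delta$, with modulus at most $3/\alpha$.

By Cauchy's estimates, its Taylor polynomial of degree $s$ has error at most $6\xi^{s+1}/\alpha$ on $|z|\le w$. The time $t$ and all the nodes are within $w$ of $\ell$. Interpolation reproduces the Taylor polynomial exactly. The total error is therefore at most $(1+8^s)\cdot6\xi^{s+1}/\alpha\le(8\xi)^{s+1}/\alpha$. ∎

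### D.3 Proof of Lemma 4

Let $p_j$ and $p_j'$ be the conditional laws of coordinate $j$ given the others, under $\mu_t$ and $\mu_t'$. The forward equation gives
$$-\frac d{dt}\mathsf{KL}(\mu_t\|\mu_t')=\sum_{j=1}^n\mathbb E_{\mu_t}\Big[\mathsf{KL}(p_j\|p_j')+\sum_b\pi_t(b)\Big(\frac{p_j(b)}{p_j'(b)}-1-\log\frac{p_j(b)}{p_j'(b)}\Big)\Big].$$
The inner sum consists of Bregman divergences of the functions $-\pi_t(b)\log x$. For $x\ge\alpha\pi_t(b)$, the second derivative of this function is at most $1/(\alpha x)=\alpha^{-1}(x\log x)''$. So the inner sum is at most $\mathsf{KL}(p_j\|p_j')/\alpha$.

By the chain rule, $\mathbb E_{\mu_t}\mathsf{KL}(p_j\|p_j')\le\mathsf{KL}(\mu_t\|\mu_t')$. The right-hand side above is therefore at most $(2n/\alpha)\,\mathsf{KL}(\mu_t\|\mu_t')$. Grönwall's inequality completes the proof. ∎

## References

- Anari, N., Gao, R., and Rubinstein, A. (2024). Parallel sampling via counting. *STOC*.
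- Austin, J., Johnson, D., Ho, J., Tarlow, D., and van den Berg, R. (2021). Structured denoising diffusion models in discrete state-spaces. *NeurIPS*.
- Austin, T. (2020). Multi-variate correlation and mixtures of product measures. *Kybernetika*; arXiv:1809.10272.
- Azangulov, I., et al. (2025). Parallel sampling from masked diffusion models via conditional independence testing. Preprint.
- Campbell, A., et al. (2022). A continuous time framework for discrete denoising models. *NeurIPS*.
- Chen, H. and Ying, L. (2024). Convergence analysis of discrete diffusion model: exact implementation through uniformization. Preprint.
- Chen, S., Cong, K., and Li, J. (2025). Optimal inference schedules for masked diffusion models. Preprint.
- Chen, S. and Wang, L. (2026). Parallelism, critical windows, and separations among diffusion language models. arXiv:2609.20539.
- Damaschke, P. (2000). Adaptive versus nonadaptive attribute-efficient learning. *Machine Learning*, 41.
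- Dmitriev, D., Huang, Z., and Wei, Y. (2026a). Efficient sampling with discrete diffusion models: sharp and adaptive guarantees. arXiv:2602.15008.
- Dmitriev, D., Huang, Z., and Wei, Y. (2026b). Provably adaptive sampling with uniform and remasking discrete diffusion models. arXiv:2608.23554.
- Georgii, H.-O. (2011). *Gibbs Measures and Phase Transitions*, 2nd ed. De Gruyter.
- Gonzalez, J., Low, Y., Gretton, A., and Guestrin, C. (2011). Parallel Gibbs sampling: from colored fields to thin junction trees. *AISTATS*.
- Gottwald, G., Liu, S., Marzouk, Y., Reich, S., and Tong, X. (2025). Localized diffusion models. Preprint.
- Hu, F., Liu, G., Zhang, Y., and Gao, X. (2025). Local diffusion models and phases of data distributions. Preprint.
- Kumar, S. and Deb, N. (2026). Sample complexity bounds for categorical Markov random fields via discrete diffusions. arXiv:2610.02128.
- Liang, Y., Shroff, N., and Liang, Y. (2026). From scores to Gibbs correctors: accelerating uniform-rate discrete diffusion models. arXiv:2605.27352.
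- Lou, A., Meng, C., and Ermon, S. (2024). Discrete diffusion modeling by estimating the ratios of the data distribution. *ICML*.
- Luxembourg, O., Permuter, H., and Nachmani, E. (2025). Plan for speed: dilated scheduling for masked diffusion language models. Preprint.
- Naor, M., Schulman, L., and Srinivasan, A. (1995). Splitters and near-optimal derandomization. *FOCS*.
- OpenAI (2026). Subpolynomial query complexity for well-conditioned log-concave sampling. Preprint.
- Ren, Y., et al. (2025). Fast solvers for discrete diffusion models: theory and applications of high-order algorithms. *NeurIPS*.
- *Settling the query complexity of diffusion model sampling* (2026). arXiv:2612.31494.
- Wainwright, M. J. (2026). The information geometry of product-reference discrete diffusion: interaction growth complexity and optimal scheduling. arXiv:2608.28949.
- Wang, S. and Zhang, X. (2026). Score accuracy and the query complexity of diffusion sampling. arXiv:2612.27482.
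- Xun, Z. and Price, E. (2026). Query lower bounds for diffusion sampling. arXiv:2604.10857.
- Zhang, Q. and Chen, Y. (2023). Fast sampling of diffusion models with exponential integrator. *ICLR*.
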